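# Optimal Sampling for Non-smooth Pairwise SGDA: A Tight Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the choice of sampling scheme can speed up stochastic gradient descent ascent (SGDA) in pairwise learning. For non-smooth convex-concave losses, existing stability analyses reach the rate $1/\sqrt n$ only after $n^2$ iterations, where $n$ is the sample size. We show that no sampling scheme avoids this cost if the model is to be accurate on both the training sample and the population. With $n\le T\le n^2$ iterations, the best worst-case value of the larger of the two weak primal-dual risks is $\Theta(n^{-1/4}T^{-1/8})$. The lower bound covers every fixed step size, every fixed averaging of the iterates and every data-dependent scheme, including schemes that know the data distribution. The upper bound is attained by a scheme that never inspects the data: it takes disjoint pairs from part of the sample and repeats each pair in one consecutive block. For pairwise minimization, in contrast, $n$ uniformly sampled steps already give the rate $1/\sqrt n$ for both risks.

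## 1 Introduction

Ranking, metric learning and AUC maximization use losses defined on pairs of examples, and their adversarial versions lead to pairwise minimax problems. Such models are usually trained by stochastic gradient descent (SGD) or stochastic gradient descent ascent (SGDA), one pair at a time. The pairs need not be drawn uniformly. A main reason for choosing them adaptively is the hope that fewer iterations will be needed (Zhao and Zhang, 2015).

Zhou et al. (2025a) give PAC-Bayes generalization bounds for pairwise SGD and SGDA under data-dependent sampling. Their bounds have order $\widetilde O(1/\sqrt n)$, up to a factor involving the KL divergence from uniform sampling. They use $T=n$ iterations for smooth losses, and $T=n^2$ iterations with a much smaller step size for non-smooth losses. The number of iterations is the same for every sampling scheme. This raises a question: *can a well-chosen scheme remove the quadratic cost of non-smoothness, and which scheme is best for a given number of iterations?*

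An untrained model has a small generalization gap, so the question must also involve the training error. A guarantee of the form "training error plus a bound on the gap" controls both the empirical and the population error. We therefore study the larger of the two, which we call the *joint error*.

Our contributions are the following.

- We prove that non-smooth pairwise SGDA has worst-case joint error $\Omega(n^{-1/4}T^{-1/8})$ for $T\ge n$, under every sampling scheme. A single problem defeats all sequences of pairs at once, so no restriction on the KL divergence is needed. In particular, the rate $1/\sqrt n$ requires $\Omega(n^2)$ iterations.
- We match this bound for $n\le T\le n^2$ with a data-independent scheme. At $T=n$ it achieves $n^{-3/8}$, whereas the stability analysis of uniform sampling gives $n^{-1/4}$. Adapting to the data therefore improves the best worst-case rate by at most a constant factor.
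- For comparison, we extend a result of Koren et al. (2022) to pairs: non-smooth pairwise SGD needs only $n$ iterations. The two algorithms thus behave differently, although their stability bounds have the same order.

Table 1 collects the rates. Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. The proofs follow the conclusions.

| Algo. | Sampling | Time $T$ and step size $\eta$ | Joint error | Reference |
|---|---|---|---|---|
| SGD | uniform | $T=n$, $\eta=n^{-1/2}$ | $O(n^{-1/2})$ | Thm. 4.2 |
| SGDA | uniform | $n\le T\le n^2$, $\eta=T^{-3/4}$ | $O(T^{-1/4})$ | Lei et al. (2021), pointwise |
| SGDA | repeated pairs | $n\le T\le n^2$, $\eta=n^{1/4}T^{-7/8}$ | $O(n^{-1/4}T^{-1/8})$ | Thm. 4.4 |
| SGDA | arbitrary | $n\le T\le n^2$, any $\eta$ | $\Omega(n^{-1/4}T^{-1/8})$ | Thm. 4.5 |

Table 1: Worst-case rates for Lipschitz convex or convex-concave losses, with no assumption on smoothness or dimension.

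## 2 Related Work

**Sampling Schemes and PAC-Bayes.** London (2017) treats the sampling distribution of SGD as a PAC-Bayes posterior. Zhou et al. (2023, 2025a,b) develop this approach for SGDA, pairwise losses and learned samplers. Davy et al. (2026) study non-uniform sampling for estimating and minimizing pairwise losses. Das et al. (2022) show that sampling without replacement speeds up empirical minimax optimization under smoothness and curvature conditions. Nikolakakis et al. (2023) give matching generalization bounds for data-independent schedules in smooth minimization. We know of no earlier lower bound for SGDA that covers all data-dependent schemes.

**Stability in Minimax Learning.** The weak primal-dual risk is due to Zhang et al. (2021), and remains a standard measure (Zeng et al., 2026). Farnia and Ozdaglar (2021) and Lei et al. (2021) analyze the stability of SGDA. The latter obtain the rate $1/\sqrt n$ with $n^2$ iterations in the non-smooth case, building on Bassily et al. (2020). Our upper bound combines their stability recursion with consecutive reuse of data. Such reuse is known as data echoing (Choi et al., 2019), and was analyzed for minimization by Agarwal et al. (2020).

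**Lower Bounds in Convex Learning.** The closest work is Koren et al. (2022). They show that one-pass SGD can have constant training error despite optimal population risk, and that sampling with replacement makes both errors small. Our lower bound shows that no change of sampling has this effect for SGDA. Overfitting of full-batch and multi-pass methods is established by Amir et al. (2021), Livni (2024) and Vansover-Hager et al. (2025).

We borrow three ideas. Coordinates that distinguish seen from unseen examples go back to Shalev-Shwartz et al. (2010) and Feldman (2016). Encoding the history in the iterate is used by Koren et al. (2022) and Livni (2024), and Lemma 4.1 is a version of this device. Representing a monotone vector field by a skew-symmetric game is due to Krauss (1985). The new ingredient is a record of the sample that no sequence of pairs can erase, and that always harms one of the two risks.

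## 3 Preliminaries

### 3.1 Pairwise Minimax Learning

Let $S=(z_1,\dots,z_n)$, with $n\ge4$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$. For a bounded loss $\ell(\mathbf w,\mathbf v;z,\tilde z)$, put

$$
R(\mathbf w,\mathbf v)=\mathbb E_{z,\tilde z\sim\mathcal D}\,\ell(\mathbf w,\mathbf v;z,\tilde z),\qquad
R_S(\mathbf w,\mathbf v)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\mathbf w,\mathbf v;z_i,z_j).
$$

We write $\xi$ for a pair of examples, $\|\cdot\|$ for the Euclidean norm, $\Pi$ for Euclidean projection and $(s)_+=\max\{s,0\}$. The symbol $\lesssim$ hides a universal constant. All functions are measurable.

**Assumption 1 (Admissible problems).** The parameter sets $\mathcal W$ and $\mathcal V$ are compact convex subsets of Euclidean spaces, each of diameter at most 1. The loss is convex in $\mathbf w$ and concave in $\mathbf v$. At every point, a subgradient $\nabla_{\mathbf w}\ell$ and a supergradient $\nabla_{\mathbf v}\ell$ of norm at most 1 are specified.

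In particular, the loss is 1-Lipschitz in each parameter. A *problem* consists of these objects, the distribution $\mathcal D$ and an initial point $(\mathbf w_1,\mathbf v_1)$.

### 3.2 Sampling Schemes

Let $\Phi$ be the set of sequences $\phi=((i_t,j_t))_{t\le T}$ of index pairs with $i_t\ne j_t$. A *sampling scheme* assigns to each $S$ a distribution $\mathrm Q$ on $\Phi$, which is the posterior in the PAC-Bayes analysis. We also allow $\mathrm Q$ to depend on the entire problem. Given $\phi\sim\mathrm Q$ and $\xi_t=(z_{i_t},z_{j_t})$, SGDA computes

$$
\mathbf w_{t+1}=\Pi_{\mathcal W}\big(\mathbf w_t-\eta\nabla_{\mathbf w}\ell(\mathbf w_t,\mathbf v_t;\xi_t)\big),\qquad
\mathbf v_{t+1}=\Pi_{\mathcal V}\big(\mathbf v_t+\eta\nabla_{\mathbf v}\ell(\mathbf w_t,\mathbf v_t;\xi_t)\big).
$$

As in Zhou et al. (2025a), the step size is fixed and there are no importance weights. The output is

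$$
(\bar{\mathbf w},\bar{\mathbf v})=\sum_{t=1}^{T+1}\omega_t(\mathbf w_t,\mathbf v_t),
$$

where the probability vector $\omega$ is chosen in advance. This covers the last iterate and all suffix averages. *Uniform averaging* means $\omega_t=1/T$ for $t\le T$. SGD is the case in which $\mathcal V$ is a single point.

### 3.3 Connection with Generalization Bounds

The weak primal-dual population and empirical risks are

$$
\triangle=\sup_{\mathbf w,\mathbf v}\mathbb E\big[R(\bar{\mathbf w},\mathbf v)-R(\mathbf w,\bar{\mathbf v})\big],\qquad
\triangle_S=\sup_{\mathbf w,\mathbf v}\mathbb E\big[R_S(\bar{\mathbf w},\mathbf v)-R_S(\mathbf w,\bar{\mathbf v})\big],
$$

with expectations over $S$ and $\phi$. Moving the supremum inside the expectation gives the expected duality gaps, which are at least as large.

**Definition 3.1 (Joint error).** The joint error is $\mathcal E=\max\{\triangle,\triangle_S\}$.

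Any valid guarantee $\triangle\le\triangle_S+B$ with $B\ge0$ has right-hand side at least $\mathcal E$. A lower bound on $\mathcal E$ therefore limits all guarantees of this form, whether $B$ comes from stability, PAC-Bayes or another method. We also write $G(S,\phi)=R(\bar{\mathbf w},\bar{\mathbf v})-R_S(\bar{\mathbf w},\bar{\mathbf v})$ for the plain generalization gap.

## 4 Main Results

We begin with a general lemma for constructing hard problems, and then treat SGD and SGDA in turn.

Let $\mathcal X$ be compact and convex. Let $\Lambda(\mathbf x,\mathbf x';\xi)$ be convex in $\mathbf x\in\mathcal X$ and concave in $\mathbf x'\in\mathcal X$, with specified sub- and supergradients $\nabla_1\Lambda$ and $\nabla_2\Lambda$. Its *skew-symmetric game* is the convex-concave loss

$$
\ell(\mathbf w,\mathbf v;\xi)=\Lambda(\mathbf w,\mathbf v;\xi)-\Lambda(\mathbf v,\mathbf w;\xi),\qquad \mathcal W=\mathcal V=\mathcal X.
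$$

If both players start at the same point, then $\mathbf w_t=\mathbf v_t$ for all $t$, and

$$
\mathbf w_{t+1}=\Pi_{\mathcal X}\big(\mathbf w_t-\eta F(\mathbf w_t;\xi_t)\big),\qquad
F(\mathbf x;\xi)=\nabla_1\Lambda(\mathbf x,\mathbf x;\xi)-\nabla_2\Lambda(\mathbf x,\mathbf x;\xi).\tag{4.1}
$$

A *history* is a sequence of at most $T$ unordered pairs from $\mathcal Z$. We write $h_t=(\xi_1,\dots,\xi_t)$. The next lemma shows that a non-smooth convex term can add a history-dependent push to (4.1).

**Lemma 4.1 (Steering).** Let $\mathcal Z$ be finite, $\eta\le1$ and $\mathbf x_1\in\mathcal X$. Assign a vector $P_h$ to each non-empty history, and define

$$
\mathbf x_{t+1}=\Pi_{\mathcal X}\big(\mathbf x_t-\eta F(\mathbf x_t;\xi_t)+\eta P_{h_t}\big).\tag{4.2}
$$

Suppose that $\|P_h\|\le1$ and $\langle P_h,\mathbf x\rangle\ge0$ for all $h$ and all $\mathbf x\in\mathcal X$. Suppose also that $\langle P_{h_t},\mathbf x_t\rangle<\eta$ along every history. Then there are a Euclidean unit ball $\mathbb B$, a point $\mathbf u_1\in\mathbb B$ and convex functions $\Gamma(\cdot\,;\xi)$ on $\mathcal X\times\mathbb B$ with the following properties.

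1) We have $\Gamma\ge0$ and $\Gamma(\mathbf x,0;\xi)=0$, and $\Gamma$ has a subgradient of norm at most 2 at every point.

2) On the skew-symmetric game of $\Lambda(\mathbf x,\mathbf x';\xi)+\Gamma(\mathbf x,\mathbf u;\xi)$, SGDA started with both players at $(\mathbf x_1,\mathbf u_1)$ has $\mathbf x$-component (4.2), for every sequence of pairs.

Since $\mathbf x_t$ is determined by $h_{t-1}$, the push $P_{h_t}$ may be defined recursively in terms of $\mathbf x_t$.

### 4.1 Fitting and Generalization of SGD

For minimization, uniform sampling already achieves the optimal rate in linear time. The pointwise case, with weighted averaging, is due to Koren et al. (2022).

**Theorem 4.2 (Joint error of pairwise SGD).** Let Assumption 1 hold with $\mathcal V$ a single point. With pairs drawn uniformly and independently, $T=n$, $\eta=n^{-1/2}$ and uniform averaging, we have $\mathcal E\lesssim n^{-1/2}$.

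### 4.2 Fitting and Generalization of SGDA

For $T\ge n$, define

$$
\varepsilon=\varepsilon(n,T)=\max\big\{n^{-1/4}T^{-1/8},\,n^{-1/2}\big\}.
$$

For an integer $1\le M\le n/2$, the *repeated-pairs scheme* splits the $T$ iterations into $M$ consecutive blocks, each of length at most $k=\lceil T/M\rceil$. Throughout block $j$ it uses the pair $(z_{2j-1},z_{2j})$.

**Lemma 4.3 (Stability of the repeated-pairs scheme).** Let Assumption 1 hold. Replacing $z_i$ leaves all iterates unchanged if $i>2M$. Otherwise it moves each iterate $(\mathbf w_t,\mathbf v_t)$ by at most $\beta=\sqrt8\,\eta(k+\sqrt T)$.

**Theorem 4.4 (Upper bound for pairwise SGDA).** Let Assumption 1 hold and $T\ge n$. The repeated-pairs scheme with $M=\lfloor\varepsilon^{-2}/2\rfloor$, $\eta=1/(\varepsilon T)$ and uniform averaging satisfies

$$
\mathcal E\lesssim\varepsilon\qquad\text{and}\qquad|\mathbb E\,G(S,\phi)|\lesssim\varepsilon.
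$$

Our main result shows that no scheme has a better worst-case joint error.

**Theorem 4.5 (Lower bound for all sampling schemes).** There is a universal constant $c_0>0$ with the following property. For all $T\ge n\ge4$, all $\eta>0$ and all weights $\omega$, there is an admissible problem, with a loss symmetric in the two examples, on which both statements below hold.

1) Every sampling scheme has $\mathcal E\ge c_0\varepsilon$.

2) With probability at least $1-1/n$ over $S$, simultaneously for all $\phi\in\Phi$, at least one of the excess adversarial risks

$$
\max_{\mathbf v}R(\bar{\mathbf w},\mathbf v)-\min_{\mathbf w}\max_{\mathbf v}R(\mathbf w,\mathbf v),\qquad
\max_{\mathbf v}R_S(\bar{\mathbf w},\mathbf v)-\min_{\mathbf w}\max_{\mathbf v}R_S(\mathbf w,\mathbf v)
$$

is at least $c_0\varepsilon$.

**Remark 4.6.** Together the theorems show that a joint error of order $\epsilon\in[n^{-1/2},n^{-3/8}]$ takes $\Theta(n^{-2}\epsilon^{-8})$ iterations, among runs with $T\ge n$. The exponent balances three costs. Using $m$ examples costs $m^{-1/2}$, optimization costs $1/(\eta T)$, and instability on the examples used costs $(m/n)\eta\sqrt T$. Both risks are needed in the lower bound: one pass over disjoint pairs makes $\triangle$ alone $O(n^{-1/2})$ (Nemirovski et al., 2009), and $n$ uniformly sampled steps do the same for $\triangle_S$ alone.

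**Remark 4.7.** The hard problem records the set of examples seen early in the run as a vector in a plane reserved for that set. Unseen pairs turn this vector one way and seen pairs turn it the other way. Neither turn shortens it, so the sampling scheme controls only its angle. Small angles give a large population risk and large angles give a large empirical risk. Minimization does not allow this, because a small gradient step from a suboptimal point moves closer to the minimizer.

## Conclusions

We determined the best joint error of non-smooth pairwise SGDA over all sampling schemes, up to universal constants, for every $T\ge n$. Repeating disjoint pairs is optimal, and the rate $1/\sqrt n$ requires order $n^2$ iterations. Our hard problems have very large dimension, and we have not optimized the constants. We leave open the range $T<n$, varying step sizes and importance weights. The lower bound concerns primal-dual and adversarial risks. The plain gap $G$ vanishes on our hard problems, and its optimal trade-off with the training error is also open.

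## Appendix: Proof of the General Lemma

*Proof of Lemma 4.1.* Give $\mathbf u$ one coordinate $u_h$ for every history, including the empty history $h_0$. Let $h^-$ denote $h$ with its last pair removed. Set $\mathbf u_1=\eta\mathbf e_{h_0}$ and

$$
\Gamma(\mathbf x,\mathbf u;\xi)=\max\Big\{0,\ \max_{h\text{ ending in }\xi}\big(u_{h^-}-u_h-\langle P_h,\mathbf x\rangle\big)\Big\}.
$$

This is a maximum of linear functions with gradients of norm at most $\sqrt3$. Since $\langle P_h,\mathbf x\rangle\ge0$, it vanishes at $\mathbf u=0$. This proves 1).

For 2), suppose that both players are at $(\mathbf x_t,\eta\mathbf e_{h_{t-1}})$ and receive $\xi_t$. The piece indexed by $h_t$ has value $\eta-\langle P_{h_t},\mathbf x_t\rangle>0$. Any other $h$ ending in $\xi_t$ has $h^-\ne h_{t-1}$, so its piece is non-positive. The gradient of $\Gamma$ is therefore $(-P_{h_t},\,\mathbf e_{h_{t-1}}-\mathbf e_{h_t})$. By (4.1), both players move to $(\mathbf x_{t+1},\eta\mathbf e_{h_t})$, and the claim follows by induction. ∎

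## Proofs for the Two Algorithms

### Stochastic Gradient Descent

*Proof of Theorem 4.2.* Let $\mathbf w^*$ minimize $R$. The usual regret bound for projected SGD gives

$$
\triangle_S=\mathbb E[R_S(\bar{\mathbf w})-R_S(\mathbf w^*)]\le\frac1{2\eta T}+\frac\eta2=n^{-1/2}.
$$

To bound $\triangle$ we linearize at $\mathbf w^*$, as in Carmon et al. (2024). Extend each loss to a convex 1-Lipschitz function on the whole space. The subdifferential of an expectation of finite convex functions consists of the expectations of their subgradient selections (Bertsekas, 1973). Hence there are subgradients $g(\xi)$ at $\mathbf w^*$, of norm at most 1, with $\langle\mathbb Eg,\mathbf w-\mathbf w^*\rangle\ge0$ on $\mathcal W$. The function

$$
D(\mathbf w;\xi)=\ell(\mathbf w;\xi)-\ell(\mathbf w^*;\xi)-\langle g(\xi)-\mathbb Eg,\mathbf w-\mathbf w^*\rangle
$$

is then non-negative on $\mathcal W$ and has population mean $R(\mathbf w)-R(\mathbf w^*)$.

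Fix $i\ne j$. The probability that neither index is ever sampled is

$$
\Big(1-\frac2n\Big)^n\Big(1-\frac2{n-1}\Big)^n\ge6^{-4},
$$

since the left side increases with $n\ge4$. By exchangeability of the examples and of the sampled indices, we may compute as follows. Let $I$ be the set of indices never sampled. Given $\phi$, the examples indexed by $I$ are independent of $\bar{\mathbf w}$. Dropping all other pairs and using $D\ge0$ yields

$$
\mathbb E\Big[\frac{|I|(|I|-1)}{n(n-1)}\big(R(\bar{\mathbf w})-R(\mathbf w^*)\big)\Big]
\le\mathbb E\,\frac1{n(n-1)}\sum_{i\ne j}D(\bar{\mathbf w};z_i,z_j)
\le\triangle_S+\mathbb E\|g_S-\mathbb Eg\|,
$$

where $g_S$ is the average of $g$ over all pairs in $S$. A second-order $U$-statistic is an average of means of $\lfloor n/2\rfloor$ i.i.d. terms (Hoeffding, 1963), so the last expectation is at most $\lfloor n/2\rfloor^{-1/2}$.

Write $Y=|I|(|I|-1)/(n(n-1))$. We showed above that $\mathbb EY\ge6^{-4}$. Changing one sampled pair changes $|I|$ by at most 2, and hence $Y$ by at most $4/n$. The Efron–Stein inequality gives $\operatorname{Var}Y\le8/n$. Since $0\le R(\bar{\mathbf w})-R(\mathbf w^*)\le1$, we conclude that

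$$
6^{-4}\triangle\le\mathbb E\big[Y\big(R(\bar{\mathbf w})-R(\mathbf w^*)\big)\big]+\mathbb E|Y-\mathbb EY|
\le n^{-1/2}+\lfloor n/2\rfloor^{-1/2}+\sqrt{8/n}.\qquad∎
$$

### Stochastic Gradient Descent Ascent

*Proof of Lemma 4.3.* An example with $i>2M$ is never used. For $i\le2M$, the two runs agree until the block that uses $z_i$. Each run moves by at most $\sqrt2\eta$ per step, so their distance during this block is at most $\sqrt8\eta k$.

After this block the runs use the same pairs. The field $(\nabla_{\mathbf w}\ell,-\nabla_{\mathbf v}\ell)$ is monotone and has norm at most $\sqrt2$, and projection is non-expansive. Each later step therefore increases the squared distance by at most $8\eta^2$, as in Lei et al. (2021, Lemma C.1). The squared distance never exceeds $8\eta^2(k^2+T)\le\beta^2$. ∎

*Proof of Theorem 4.4.* Since $2\le\varepsilon^{-2}\le n$, we have $\varepsilon^{-2}/4\le M\le n/2$. Thus $k\le2T/M$ and $\eta k\le8\varepsilon$. Adding the regret bounds of the two players gives, for all $\mathbf w,\mathbf v$,

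$$
\frac1T\sum_{t=1}^T\big[\ell(\mathbf w_t,\mathbf v;\xi_t)-\ell(\mathbf w,\mathbf v_t;\xi_t)\big]\le\frac1{\eta T}+\eta.
$$

Let $s$ be the first time in the block containing $t$. Then $(\mathbf w_s,\mathbf v_s)$ is independent of $\xi_t$, and each player moves by at most $\eta k$ between times $s$ and $t$. Replacing $\ell$ by $R$ therefore changes the expectation of each bracket by at most $4\eta k$. By convexity and concavity,

$$
\triangle\le\frac1{\eta T}+\eta+4\eta k\le41\varepsilon.
$$

Next fix $i\ne j$ and replace $z_i,z_j$ by independent copies. The new output has the same law as the original and is independent of $(z_i,z_j)$. By Lemma 4.3, the two outputs are within distance $\beta(\mathbb I[i\le2M]+\mathbb I[j\le2M])$. This bound averages to $4M\beta/n$ over all pairs.

Both $\ell(\bar{\mathbf w},\mathbf v;\xi)-\ell(\mathbf w,\bar{\mathbf v};\xi)$ and $\ell(\bar{\mathbf w},\bar{\mathbf v};\xi)$ are $\sqrt2$-Lipschitz in the output. Hence $|\triangle-\triangle_S|$ and $|\mathbb EG|$ are at most

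$$
\frac{4\sqrt2M\beta}n\le\frac8{n\varepsilon^2}\Big(8\varepsilon+\frac1{\varepsilon\sqrt T}\Big)\le72\varepsilon.
$$

The last step uses $n\varepsilon^2\ge1$ and $n\sqrt T\varepsilon^4\ge1$. ∎

The lower bound needs two more lemmas. The first penalizes a scheme that uses few examples. Let $\mathcal D$ be uniform on $[N]=\{1,\dots,N\}$, and let $\mathbb B_0$ be the unit ball with coordinates $\theta_0,\theta_1,\dots,\theta_N$. For $0<\epsilon\le1$, define

$$
\lambda_\epsilon(\boldsymbol\theta;z,\tilde z)=-\epsilon\theta_0-\theta_z-\theta_{\tilde z}.
$$

**Lemma A.1.**

1) If projected gradient descent on $\lambda_\epsilon$ starts at 0 and has used at most $\epsilon^{-2}$ distinct examples, then its iterate satisfies $\theta_0\le1/2$.

2) For $\boldsymbol\theta\in\mathbb B_0$, the population mean of $\lambda_\epsilon(\boldsymbol\theta)-\lambda_\epsilon(\mathbf e_0)$ is at least $\epsilon(1-\theta_0)-2/\sqrt N$. If the entries of $S$ are distinct, its empirical mean is at least $\epsilon(1-\theta_0)-2/\sqrt n$.

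*Proof.* Gradient steps and radial projections preserve the identity $\theta_0=\frac\epsilon2\sum_{z\in[N]}\theta_z$, and coordinates of unused examples stay zero. Part 1) follows by Cauchy–Schwarz. The two means in 2) equal $\epsilon(1-\theta_0)$ minus $\frac2N\sum_{z\in[N]}\theta_z$ and $\frac2n\sum_i\theta_{z_i}$, respectively. Cauchy–Schwarz applies again. ∎

The second lemma analyzes one step of the vector $(a,b)$ described in Remark 4.7. The sampling scheme chooses $f$. The scalars $p$ and $q$ will expose the population and the empirical error.

**Lemma A.2.** Let $\eta,r,\rho>0$ satisfy

$$
\rho\le1,\qquad2\eta\le r,\qquad384r^2\le\rho,\qquad96\rho r^3\le\eta.\tag{A.1}
$$

Call a state $(a,b,p,q)$ *regular* if

$$
0\le b\le a\le r,\qquad0\le p\le rb,\qquad0\le q\le r(r-b).
$$

Take a regular state, $f\in[0,1]$ and $\gamma\in[0,3r^2(\rho+f)]$. With the convention $0/0=0$, put

$$
c=\rho a-(\rho+f)b,\qquad\alpha=\frac\eta{a+\eta},\qquad
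a^\circ=a-\frac\eta r\,\frac ba\,c,\qquad b^\circ=b+\frac\eta r\,c,
$$

and define

$$
\begin{aligned}
a^+&=\min\{r,\ a^\circ+\eta(\alpha-\rho p)\},&\qquad b^+&=(b^\circ-\eta\gamma)_+,\\
p^+&=\big(p+\eta(c-\rho r/64)\big)_+,&\qquad q^+&=\big(q+\eta(fb-\rho r)\big)_+.
\end{aligned}\tag{A.2}
$$

Then the new state is regular, and $\Psi=a^2+b^2-6r^3b$ satisfies

$$
\Psi^+\ge\min\{r^2/2,\ \Psi+\eta^2/8\}.
$$

*Proof.* Write $\kappa=\eta/r\le1/2$. From $c\le\rho(a-b)$ and $\rho+f\le2$ we obtain

$$
0\le b^\circ\le\min\{a,\ b+\eta\rho\},\qquad a^\circ\ge a/2,\qquad a^\circ-b^\circ\ge(1-2\kappa\rho)(a-b)\ge0.
$$

Also $\alpha\ge\eta/(2r)$ and $\rho p\le\rho r^2\le\eta/(96r)$, so $\alpha-\rho p\ge\alpha/2$. Therefore

$$
0\le b^+\le b^\circ\le\min\{r,a^\circ\}\le a^+\le r.
$$

Since $\gamma\le6r^2\le\rho/64$, we have $p+\eta(c-\rho r/64)\le r(b^\circ-\eta\gamma)$. Taking positive parts gives $p^+\le rb^+$. Since $fb-\rho r\le-c$, we have

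$$
q+\eta(fb-\rho r)\le r(r-b^\circ)\le r(r-b^+).
$$

The right side is non-negative, so it also bounds $q^+$. This proves regularity.

For the potential, note that $(b^+)^2\ge(b^\circ)^2-2\eta\gamma b^\circ$, and that

$$
\eta(\rho+f)b^\circ\le\eta(\rho+f)b+2\eta^2\rho=\eta\rho a+r(b-b^\circ)+2\eta^2\rho\le r(b-b^+)+2\eta\rho r.
$$

Using $\gamma\le3r^2(\rho+f)$ and (A.1), we get

$$
(b^+)^2-6r^3b^+\ge(b^\circ)^2-6r^3b-12\eta\rho r^3\ge(b^\circ)^2-6r^3b-\eta^2/8.\tag{A.3}
$$

If $a^+=r$, then $\Psi^+\ge r^2-6r^4\ge r^2/2$. Otherwise $a^+\ge a^\circ+\eta\alpha/2$. Since $a^\circ\ge a/2$ and $\alpha a=\eta(1-\alpha)$,

$$
(a^+)^2-(a^\circ)^2\ge\frac{\eta\alpha a}2+\frac{\eta^2\alpha^2}4=\frac{\eta^2}4\big(1+(1-\alpha)^2\big)\ge\frac{\eta^2}4.\tag{A.4}
$$

Finally, the increment $(a^\circ-a,\,b^\circ-b)$ is orthogonal to $(a,b)$, so $(a^\circ)^2+(b^\circ)^2\ge a^2+b^2$. Adding (A.3) and (A.4) gives $\Psi^+\ge\Psi+\eta^2/8$. ∎

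*Proof of Theorem 4.5.* Let $\mathcal D$ be uniform on $[N]$ with $N=2^{35}n^3$. We construct a skew-symmetric game with diameter and gradient norms at most 20, in which both players start at the same point. We also choose $\sigma\in\{0,1\}$ and two fixed points $\mathbf v',\mathbf v''$ such that

$$
R(\bar{\mathbf w},\mathbf v')+\sigma R_S(\bar{\mathbf w},\mathbf v'')\ge2^{-24}\varepsilon\tag{A.5}
$$

for every $S$ with distinct entries and every $\phi\in\Phi$.

**Reduction to (A.5).** A skew-symmetric convex-concave game has value zero, and $S$ has a repeated entry with probability at most $n^2/N=2^{-35}/n$. So (A.5) implies 2).

The left side of (A.5) is always at least $-800$. Its expectation under any scheme is therefore at least $2^{-25}\varepsilon$. Since $\bar{\mathbf v}=\bar{\mathbf w}$, skew-symmetry gives $\triangle=2\sup_{\mathbf v}\mathbb ER(\bar{\mathbf w},\mathbf v)$, and likewise for $\triangle_S$. This implies 1).

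To meet Assumption 1, replace the loss by $\ell(20\mathbf w,20\mathbf v)/400$, and divide the domain and initial point by 20. With the same step size, this divides the iterates by 20 and all risks by 400.

It remains to prove (A.5). Let $t_1$ be the smallest $t$ with $\sum_{s\le t}\omega_s\ge1/8$, and let $t_2$ be the largest $t$ with $\sum_{s\ge t}\omega_s\ge1/8$. Then $0\le t_2-t_1\le T$, and the interval $[t_1,t_2]$ has weight at least $3/4$. We distinguish four cases, taking $\sigma=0$ in the first three.

**Case 1: $\varepsilon\le2^{22}n^{-1/2}$.** Take $\Lambda(\mathbf x,\mathbf x';\xi)=\lambda_{1/\sqrt n}(\mathbf x;\xi)$ on $\mathbb B_0$, starting at 0. At most $n$ distinct examples are ever used. By Lemma A.1,

$$
R(\bar{\mathbf w},\mathbf e_0)\ge\frac1{2\sqrt n}-\frac2{\sqrt N}\ge\frac1{4\sqrt n}\ge2^{-24}\varepsilon.
$$

**Case 2: $\eta\ge2^{-9}\varepsilon$.** Put $d=\min\{\eta,1\}/2$. Take $\Lambda(\mathbf x,\mathbf x')=\max\{|x_1|,\ d(1-x_2)/2\}$ on $[-d,d]\times[0,1]$, starting at $(d,0)$. The iterates alternate between $(d,0)$ and $(-d,0)$. With $\mathbf v'=(0,1)$ we obtain $R(\bar{\mathbf w},\mathbf v')\ge d/2\ge2^{-11}\varepsilon$.

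**Case 3: $\eta(t_2-t_1)\le1/\varepsilon$.** Take $\Lambda(\mathbf x,\mathbf x')=\varepsilon x_1x_2'/8$ on $[-1,1]^2$, starting at $(1,0)$. The field $F(\mathbf x)=\frac\varepsilon8(x_2,-x_1)$ is orthogonal to $\mathbf x$, and any point moved by the projection lands on the boundary. Hence $1\le\|\mathbf w_t\|\le\sqrt2$ for all $t$.

For $t\in[t_1,t_2]$ we have $\|\mathbf w_t-\mathbf w_{t_1}\|\le\sqrt2/8$. Taking the component along $\mathbf w_{t_1}$ gives

$$
\|\bar{\mathbf w}\|\ge\frac34\Big(1-\frac{\sqrt2}8\Big)-\frac{\sqrt2}4\ge\frac14.
$$

The trajectory depends on neither $S$ nor $\phi$. So a fixed $\mathbf v'$ satisfies $R(\bar{\mathbf w},\mathbf v')=\frac\varepsilon8\|\bar{\mathbf w}\|_1\ge\varepsilon/32$.

**Case 4: none of the above.** Now $\varepsilon^8=1/(n^2T)$ and $n\varepsilon^2\ge1$. Set

$$
\rho=\frac1{64n\varepsilon^2},\qquad r=2^{-8}n\varepsilon^3,\qquad J=\lceil4r^2/\eta^2\rceil.
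$$

Direct substitution gives

$$
\rho r=2^{-14}\varepsilon,\qquad r^2=\frac{2^{-16}}{\varepsilon^2T},\qquad\frac{r^2}\rho=2^{-10}\frac nT.
$$

We have $T\ge n$, $2\eta<2^{-8}\varepsilon\le r$ and $\eta>1/(\varepsilon T)=2^{30}\rho r^3$. Thus (A.1) holds. Moreover,

$$
\eta^2(t_2-t_1)\ge\frac{\eta^2(t_2-t_1)^2}T>\frac1{\varepsilon^2T}=2^{16}r^2,
$$

so $t_2\ge t_1+2J$.

*Step 1: the game.* Let $U$ range over all subsets of $[N]$. A point of $\mathcal X$ has coordinates $\mathbf x=(\boldsymbol\theta,(a_U,b_U,m_U)_U,y,p,q)$, subject to

$$
\boldsymbol\theta\in\mathbb B_0,\qquad0\le b_U\le a_U\le m_U,\qquad\sum_Um_U\le y\le r,\qquad p,q\in[0,1].
$$

For $\xi=(z,\tilde z)$, put $f_U=\frac12(\mathbb I[z\in U]+\mathbb I[\tilde z\in U])$ and

$$
\psi_U=\frac{(\rho+f_U)b_U^2}{2a_U}-\rho b_U,\qquad
H=\max_U(\rho+f_U)b_U,\qquad
\widehat H=\min_U\big\{(\rho+f_U)b_U+2(y-m_U)\big\}.
$$

These are functions of $\mathbf x$ and $\xi$. With primes marking the coordinates of $\mathbf x'$, define

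$$
\begin{aligned}
\Lambda(\mathbf x,\mathbf x';\xi)={}&\lambda_\varepsilon(\boldsymbol\theta;\xi)+\frac1r\sum_Ua_U'\psi_U+q'\Big(\max_Uf_Ub_U-\rho r\Big)\\
&+p'\Big(\rho\max_Ua_U-\frac{\rho r}{64}\Big)+(2r^2-p')_+H-(p'-2r^2)_+\widehat H.
\end{aligned}\tag{A.6}
$$

The functions $\psi_U$ and $H$ are convex on $\mathcal X$, and $\widehat H$ is concave. So $\Lambda$ is convex in $\mathbf x$.

For concavity in $\mathbf x'$, it suffices that the slope in $p'$ does not increase at $2r^2$, that is, $H\le\widehat H$. This holds because $y\ge m_U$ for all $U$, and because for $U'\ne U$,

$$
(\rho+f_{U'})b_{U'}\le2m_{U'}\le2(y-m_U).
$$

For each maximum or minimum we use the gradient of an active piece, with a fixed rule for ties. For $\psi_U$ we use

$$
\partial_a\psi_U=-\tfrac12(\rho+f_U)(b_U/a_U)^2,\qquad\partial_b\psi_U=(\rho+f_U)(b_U/a_U)-\rho.
$$

With $0/0=0$, this is also a subgradient at the origin. We have $\|\nabla\psi_U\|\le3$, $|\psi_U|\le a_U$ and $\sum_Ua_U\le r$. Summing over the terms of (A.6) gives $\|\nabla_1\Lambda\|\le12$ and $\|\nabla_2\Lambda\|\le3$. After adding the function $\Gamma$ of Lemma 4.1, the gradient norms and the diameter are still below 20.

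*Step 2: the pushes.* Start at $\mathbf x_1=0$. Let $U^*$ be the set of examples occurring in $\xi_1,\dots,\xi_{t_1-1}$, and write $a,b,m,f$ for the quantities indexed by $U^*$. Define

$$
P_{h_t}=\begin{cases}
0,&t<t_1,\\[2pt]
\dfrac\eta{3r}(\mathbf e_m+\mathbf e_y),&t_1\le t<t_1+J,\\[6pt]
\dfrac\eta{a_t+\eta}\,\mathbf e_a,&t\ge t_1+J.
\end{cases}
$$

These vectors have norm at most 1 and non-negative inner product with every point of $\mathcal X$. Their inner product with $\mathbf x_t$ is at most $2\eta/3$ in the second line, and equals $\eta a_t/(a_t+\eta)<\eta$ in the third. Lemma 4.1 therefore provides a game on which SGDA follows (4.2). This is our hard problem. It does not depend on the sampling scheme.

*Step 3: the trajectory.* We show by induction that at all times:

- the coordinates indexed by $U\ne U^*$ vanish;
- $m=y$;
- the state $(a,b,p,q)$ is regular.

At such a point $p\le r^2$, so the last term of (A.6) is inactive. If $p>0$, then $a\ge b>0$, and $U^*$ is the unique maximizer of $a_U$. Writing $c=\rho a-(\rho+f)b$, the components of $-F$ along $a,b,p,q$ are therefore

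$$
-\frac ba\,\frac cr-\rho p,\qquad\frac cr-\gamma,\qquad c-\frac{\rho r}{64},\qquad fb-\rho r,\tag{A.7}
$$

respectively. For the first we used $\psi_{U^*}-a\,\partial_a\psi_{U^*}=-(b/a)c$. The number $\gamma$ collects the contributions of the two maxima involving $b$, and satisfies

$$
0\le\gamma\le(2r^2-p)(\rho+f)+qf\le3r^2(\rho+f).
$$

The components of $-F$ along $y$ and all $m_U$ are zero. For $U\ne U^*$, the component along $a_U$ is zero and the component along $b_U$ is non-positive.

The variable $\boldsymbol\theta$ evolves separately, as in Lemma A.1. The remaining part of $\mathcal X$ lies in the box with sides $[0,r]$ for $a_U,b_U,m_U,y$ and $[0,1]$ for $p,q$. Whenever clipping a point to this box gives a feasible point, the clipped point is the projection onto the feasible set.

For $t<t_1+J$, clipping keeps $a=b=p=q=0$. From time $t_1$, it raises $m$ and $y$ together by $\eta^2/(3r)$ per step until they reach $r$. These points are feasible, and $m=y=r$ at time $t_1+J$.

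For $t\ge t_1+J$, equation (A.7) and the push give the update (A.2). By Lemma A.2, the resulting state is regular. It is therefore feasible and equals the projection. This completes the induction.

The potential $\Psi$ is zero at time $t_1+J$. By Lemma A.2, it is at least $r^2/2$ from time $t_1+2J$ onward. Since $\Psi\le2a^2$, we have $a_t\ge r/2$ for all $t\ge t_2$. These times have weight at least $1/8$. Hence, for every sequence of pairs, the output satisfies

$$
\bar a\ge r/16,\qquad0\le\bar b\le\bar a\le r,\qquad\bar m=\bar y.\tag{A.8}
$$

*Step 4: the two risks.* Let $\mathbf v'$ have $\boldsymbol\theta=\mathbf e_0$ and $p=1$. Let $\mathbf v''$ have $\boldsymbol\theta=\mathbf e_0$ and $q=1/64$. All their other coordinates, including $\mathbf u$, are zero. When either point is the first argument, $\Lambda+\Gamma$ is at most $\lambda_\varepsilon(\mathbf e_0)=-\varepsilon$.

At the output, $\Gamma\ge0$, and $\bar m=\bar y$ gives $0\le H\le\widehat H\le(\rho+f)\bar b$. Therefore, for every pair $\xi$,

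$$
\begin{aligned}
\ell(\bar{\mathbf w},\mathbf v';\xi)&\ge\lambda_\varepsilon(\bar{\boldsymbol\theta};\xi)+\varepsilon+\rho\bar a-(\rho+f)\bar b-\frac{\rho r}{64},\\
\ell(\bar{\mathbf w},\mathbf v'';\xi)&\ge\lambda_\varepsilon(\bar{\boldsymbol\theta};\xi)+\varepsilon+\frac{f\bar b}{64}-\frac{\rho r}{64}.
\end{aligned}
$$

Let $S$ have distinct entries. The population mean of $f$ is at most $n/N$, and its empirical mean is $|U^*|/n$. Average the first inequality over the population and the second over the sample. Lemma A.1 and the bound $n/N+2/\sqrt N\le1/\sqrt n$ give

$$
R(\bar{\mathbf w},\mathbf v')+R_S(\bar{\mathbf w},\mathbf v'')\ge
2\varepsilon(1-\bar\theta_0)+\rho\bar a+\Big(\frac{|U^*|}{64n}-\rho\Big)\bar b-\frac{\rho r}{32}-\frac3{\sqrt n}.\tag{A.9}
$$

We claim that the first three terms on the right sum to at least $\rho r/16$.

- If $|U^*|\ge\varepsilon^{-2}$, the first and third terms are non-negative, and (A.8) bounds the second.
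- If $|U^*|<\varepsilon^{-2}$, Lemma A.1 gives $\theta_0\le1/2$ at all times $t\le t_1$. These times have weight at least $1/8$, so the first term is at least $\varepsilon/8\ge\rho r/16$. The other two sum to at least $\rho(\bar a-\bar b)\ge0$.

The right side of (A.9) is thus at least

$$
\frac{\rho r}{32}-\frac3{\sqrt n}=2^{-19}\varepsilon-\frac3{\sqrt n}\ge2^{-20}\varepsilon,
$$

where we used $\varepsilon>2^{22}n^{-1/2}$. This proves (A.5) with $\sigma=1$. ∎
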